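\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\tm}{t_{\max}}

\title{Best Pure Strategies for a Discrete Search Game\\ with Equal Detection Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A Hider occupies one of $n$ boxes, and a Searcher opens boxes until she finds him. Opening box $i$ takes time $t_i$ and reveals the Hider, if he is there, with probability $q$. We ask what expected search time the Searcher can guarantee without randomizing. For every $n$, every $q$ and all search times, we show that the answer lies between $w(q)\sum_i t_i$ and $w(q)\sum_i t_i+\frac72\max_i t_i$ for an explicit function $w$, and we construct a search sequence that meets the upper bound. We have $w(q)=1/q-1/2$ for $q\le 1/2$ and $w(q)=1$ for $q\ge 3/4$. In between, $w$ has infinitely many pieces, which meet where $1/(1-q)=4\cos^2(\pi/N)$ for an integer $N$. This determines the gap between the best pure strategy and the value of the game to within the duration of a few searches. For two identical boxes with $q=1-1/M$, where $M\ge3$ is an integer, we find the best pure strategy exactly, proving a conjecture of Bui, Lidbetter and Lin.
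\end{abstract}

\section{Introduction}

A search plan that has to be approved in advance, or that may become known to an adversary, cannot rely on chance. The planner must then choose one search sequence and expect the adversary to hide in the worst place for it. Sometimes a well chosen sequence is as good as any randomized plan. When it is not, the minimax theorem does not say which sequence to use, or how much will be lost.

We study these questions in the game of \cite{bram}, in which a Searcher looks for a Hider in $n$ boxes and may overlook him when she opens the right one. \cite{RG78} and \cite{Ruckle} solved special cases in mixed strategies. For boxes with arbitrary search times, \cite{CLG} proved that optimal mixed strategies exist, and \cite{CL} showed how to compute them numerically. \cite{review} gives a survey.

Less is known about pure strategies. \cite{Ruckle} found an optimal pure strategy for identical boxes with detection probability $q=1/2$. \cite{BLL}, whose work is the starting point of this paper, gave general conditions for the existence and non-existence of optimal pure strategies. In particular, for identical boxes one exists if and only if $q\le1/2$. They closed by asking for the \emph{best} search sequence when none is optimal, and for the gap between its guarantee and the value of the game. They conjectured the answer for two identical boxes and certain values of $q$. They also observed that a sequence which equalizes the expected search times of the boxes, such as Ruckle had shown to exist for equal search times, need not be best.

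We answer both questions for equal detection probabilities, with any number of boxes and any search times, up to an additive error of $7/2$ times the longest single search. There are three regimes. For $q\le1/2$, it follows quickly from \cite{BLL} that randomization is worth at most half a search. For $q\ge3/4$, the best guarantee is essentially the time needed to open every box once, so that imperfect detection costs a deterministic Searcher almost nothing. This remains true for unequal detection probabilities that are all at least $3/4$. The main work concerns $1/2<q<3/4$, where the solution changes form infinitely often. Our sequence first sweeps through the boxes, then makes a number of passes through larger and larger sets of them, then makes one adjusting round, and finally settles into a cycle. The number of passes tends to infinity as $q$ approaches $3/4$.

The matching lower bound applies to every mixed strategy that opens the boxes for the first time in a fixed order. So, up to the additive error, the Searcher gains nothing by randomizing unless she conceals the order of her first visits.

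We use two standard ideas from scheduling: the earliest due date rule of \cite{Jackson}, and the lower bounds on weighted completion times of sets of jobs studied by \cite{Queyranne}. The adjusting round is a problem about sums of dependent uniform random variables, which belongs to the theory of joint mixability \citep{WW,MWW}. A recurrence similar to ours arises in searching a bounded line \citep{BDD}.

Section~\ref{sec:prelim} defines the game and records the earlier results we need. Section~\ref{sec:equal} states the main result, Theorem~\ref{thm:main}, and proves it in the two outer regimes. Section~\ref{sec:middle} treats the middle regime. Section~\ref{sec:two} proves the two-box conjecture, and Section~\ref{sec:conclusion} describes what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definition of the Search Game}

There are $n\ge2$ boxes, labeled by $[n]=\{1,\dots,n\}$. Box $i$ has a search time $t_i>0$ and a detection probability $q_i\in(0,1]$, and the outcomes of different searches are independent. Unless we say otherwise, all the $q_i$ are equal to $q$, and $r=1-q$. We write
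\[
T=\sum_{i=1}^n t_i,\qquad \tm=\max_i t_i,\qquad z_i=t_1+\dots+t_i,\qquad z_0=0.
\]

The Hider chooses a box and the Searcher chooses a search sequence $\xi\in[n]^\infty$. A block of a sequence written in parentheses is repeated forever. Let $T_i^\ell(\xi)$ be the time at which $\xi$ completes its $\ell$th search of box $i$. The payoff, which the Searcher minimizes and the Hider maximizes, is the expected search time
\[
u(i,\xi)=\sum_{\ell\ge1}q_i(1-q_i)^{\ell-1}T_i^\ell(\xi).
\]
It is infinite if $q_i<1$ and box $i$ is searched only finitely often. We extend $u$ to mixed strategies $\mathbf p$ of the Hider and $\theta$ of the Searcher by taking expectations. Our subject is the \emph{best pure guarantee}
\[
W=\inf_\xi\,\max_{i\in[n]}u(i,\xi).
\]
It is at least the value $V$ of the game in mixed strategies.

\subsection{The Value of the Game and Equivalent Strategies}

We need two results of \cite{BLL}. The second is the special case of their Theorem 10(i) with equal detection probabilities and two sequences.

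\begin{theorem}[Theorems 5 and 10 of \cite{BLL}]\label{thm:BLL}
Suppose all the detection probabilities are equal to $q$.
\begin{enumerate}
\item[(i)] The value of the game is
\[
V=\frac Tq-\frac1T\sum_{i<j}t_it_j=\Big(\frac1q-\frac12\Big)T+\frac1{2T}\sum_i t_i^2 .
\]
\item[(ii)] Let $q\le1/2$, and let $\theta$ be a mixture of two sequences, each of which repeats a permutation of $[n]$ forever. Then some search sequence $\xi$ satisfies $u(i,\xi)=u(i,\theta)$ for all $i$.
\end{enumerate}
\end{theorem}

\section{The Case of Equal Detection Probabilities}\label{sec:equal}

\begin{definition}\label{def:w}
Let $w(q)=1/q-1/2$ for $0<q\le1/2$, and let $w(q)=1$ for $3/4\le q\le1$. For $1/2<q<3/4$, define $\varphi\in(0,\pi/4)$ by $2\sqrt r\cos\varphi=1$, put $N=\lfloor\pi/\varphi\rfloor$, and let
\[
w(q)=1-\frac{r^{N/2}}{q}\cdot\frac{\cos\big((N+3)\varphi/2\big)}{\cos\big((N-3)\varphi/2\big)} .
\]
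\end{definition}

The integer $N$ changes at the points where $1/r=4\cos^2(\pi/N)$. These are $q=1/2$, $(\sqrt5-1)/2$, $2/3,\dots$, and they accumulate at $3/4$. At such a point, $w(q)=1+r^{N/2}/q$.

\begin{theorem}\label{thm:main}
Suppose all the detection probabilities are equal to $q\in(0,1]$. For any number of boxes and any search times,
\[
w(q)\,T\ \le\ W\ \le\ w(q)\,T+\tfrac72\,\tm .
\]
Moreover, $\max_i u(i,\theta)\ge w(q)T$ for every mixed strategy $\theta$ whose sequences all make their first visits to the boxes in the same order.
\end{theorem}

An error term of order $\tm$ is needed, since for unit search times and $q\le 1/2$ we have $W\ge V=w(q)n+1/2$. Combining Theorems~\ref{thm:BLL}(i) and~\ref{thm:main} gives the gap between pure and mixed strategies.

\begin{corollary}\label{cor:gap}
For equal detection probabilities, let $g(q)=w(q)-1/q+1/2$. Then
\[
g(q)T-\tfrac12\tm\le W-V\le g(q)T+\tfrac72\tm .
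\]
In particular, $W/V\to w(q)/(1/q-1/2)$ as $\tm/T\to0$.
\end{corollary}

The first two non-zero pieces of $g$ simplify to
\[
g(q)=\frac{2q-1}{2}\cdot\frac{1-\sqrt r}{1+\sqrt r}\quad\text{on }\Big[\frac12,\frac{\sqrt5-1}2\Big],
\qquad
g(q)=\frac{(2q-1)^2}{2}\quad\text{on }\Big[\frac{\sqrt5-1}2,\frac23\Big].
\]
Some values are shown below.
\begin{center}
\begin{tabular}{l|ccccccc}
$q$ & $1/2$ & $0.55$ & $(\sqrt5-1)/2$ & $2/3$ & $1/\sqrt2$ & $3/4$ & $1$\\ \hline
$w(q)$ & $3/2$ & $1.328$ & $1.146$ & $19/18$ & $1.010$ & $1$ & $1$\\
limit of $W/V$ & $1$ & $1.007$ & $1.025$ & $19/18$ & $1.105$ & $6/5$ & $2$
\end{tabular}
\end{center}

For $q\le1/2$, Theorem~\ref{thm:main} follows from Theorem~\ref{thm:BLL}. The lower bounds hold because $V\ge w(q)T$. The equal mixture $\theta$ of $(1,\dots,n)$ and $(n,\dots,1)$ has
\[
u(i,\theta)=\frac{rT}{q}+\frac{T+t_i}{2}=w(q)T+\frac{t_i}2,
\]
and some search sequence has the same payoffs.

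For $q\ge3/4$, the detection probabilities need not be equal.

\begin{proposition}\label{prop:high}
If $q_i\ge3/4$ for all $i$, then $T\le W\le T+\frac34\tm$. The lower bound also holds for mixed strategies with a fixed order of first visits.
\end{proposition}

\begin{proof}
A Hider in the box whose first visit comes last cannot be found before time $T$.

For the upper bound, begin with $n,n-1,\dots,1$, so that the first search of box $i$ ends at time $T-z_i+t_i$. For $k\ge1$, give the $k$th further search of box $i$ the label $2^kz_i$, and make these searches in non-decreasing order of label. The boxes with $z_i\le y$ have total search time at most $y$. Hence the searches with label at most $s$ take total time at most $\sum_{k\ge1}s/2^k=s$, and $T_i^{k+1}(\xi)\le T+2^kz_i$. If $q_i=3/4$, this gives
\[
u(i,\xi)\le\frac34(T-z_i+t_i)+\sum_{k\ge1}\frac34\cdot\frac{T+2^kz_i}{4^k}=T+\frac34t_i .
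\]
Finally, $u(i,\xi)$ is non-increasing in $q_i$ and does not depend on the other detection probabilities.
\end{proof}

\section{Pure Strategies for Intermediate Detection Probabilities}\label{sec:middle}

Throughout this section $1/2<q<3/4$. We write $w=w(q)$ and choose the unit of time so that $T=1$.

It helps to picture the boxes as the points $x$ of the interval $(0,1]$. Suppose an initial sweep searches $x$ at time $1-x$. If the expected search time of $x$ is to be $w$, then the expected time spent after the sweep, given a miss, must be $(w-1+qx)/r$. Call this the \emph{budget} of $x$. After the sweep, the Searcher repeatedly searches the point of smallest budget and updates that budget. She continues until the budgets fill an interval of length $1$, and then meets them all by searching in complete rounds.

Subsection~\ref{sec:cont} carries out the calculations for this continuous model. Subsection~\ref{sec:lower} derives the lower bound from them, and Subsection~\ref{sec:upper} derives the upper bound.

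\subsection{A Continuous Search}\label{sec:cont}

Put $\rho=\sqrt r$ and $m=N-3\ge1$, so that
\begin{equation}\label{eq:angle}
(m+3)\varphi\le\pi<(m+4)\varphi<2\pi .
\end{equation}
For integers $j$, let $S_j=\sin(j\varphi)/\sin\varphi$. Since $2\cos\varphi=1/\rho$, we have $S_2=1/\rho$, $S_3=q/r$, and
\begin{equation}\label{eq:S}
\rho(S_{j+1}+S_{j-1})=S_j,\qquad S_j^2-S_{j-1}S_{j+1}=1 .
\end{equation}
Define
\[
\varepsilon=-\frac{\cos((m+4)\varphi/2)}{\cos(m\varphi/2)},\qquad \gamma=\varepsilon S_{m+1}.
\]
The sum-to-product formulas give
\begin{equation}\label{eq:sum}
\varepsilon+\gamma=-\frac{2\cos((m+4)\varphi/2)\sin((m+2)\varphi/2)}{\sin\varphi}=1-S_{m+3}.
\end{equation}
By \eqref{eq:angle}, we have $\varepsilon>0$, $S_{m+1}\ge1$ and $S_{m+3}\ge0$. Therefore
\begin{equation}\label{eq:order}
0<\varepsilon\le\gamma\le1-\varepsilon .
\end{equation}
Next put
\[
a=\frac{\rho^m(r+q\varepsilon)}{q},\qquad \lambda=\frac{\varepsilon}{r+q\varepsilon}\in(0,1),\qquad c=m-\lambda,
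\]
so that
\begin{equation}\label{eq:lambda}
qa\lambda=\rho^m\varepsilon,\qquad qa(1-\lambda)=\rho^{m+2}(1-\varepsilon).
\end{equation}

Let $x_j=a\rho^{1-j}S_j$ for $j\ge-1$. Thus $x_{-1}=-ra$, $x_0=0$ and $x_1=a$. Let $X$ be the function on $[-1,\infty)$ that has $X(j)=x_j$ and is linear between consecutive integers. By \eqref{eq:S}, for $s\ge0$,
\begin{equation}\label{eq:rec}
X(s)-X(s-1)=rX(s+1),\qquad\text{and hence}\qquad X(s)-qX(s+1)=-r^2X(s+3).
\end{equation}
By \eqref{eq:angle}, the numbers $x_1,\dots,x_{m+2}$ are positive and $x_{m+3}\ge0>x_{m+4}$. So \eqref{eq:rec} shows that $X$ is strictly increasing on $[0,m+1]$, and that
\begin{equation}\label{eq:ratio}
qx_{m+2}<x_{m+1}\le x_{m+2}.
\end{equation}

\begin{lemma}\label{lem:values}
We have $w=1+ra$, $\ X(c+2)=1/q$ and $X(c+1)=1+r\varepsilon/q$.
\end{lemma}

\begin{proof}
For every integer $j$,
\begin{equation}\label{eq:cos}
S_j+\varepsilon S_{j-2}=\frac{\cos((j-2-m/2)\varphi)}{\rho\cos(m\varphi/2)} .
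\end{equation}
Indeed, both sides satisfy the linear recurrence in \eqref{eq:S}. They agree at $j=0$ and $j=2$, hence at $j=1$, and hence everywhere. Taking $j=-1$ gives
\[
r+q\varepsilon=-\rho\,\frac{\cos((m+6)\varphi/2)}{\cos(m\varphi/2)},
\]
so $1+ra$ is the expression in Definition~\ref{def:w}.

For $j\ge0$, equations \eqref{eq:lambda} and \eqref{eq:S} give
\[
qX(j-\lambda)=\rho^{m+2-j}\varepsilon S_{j-1}+\rho^{m+3-j}(1-\varepsilon)S_j=\rho^{m+3-j}(S_j+\varepsilon S_{j-2}).
\]
Using \eqref{eq:cos} with $j=m+2$ and $j=m+4$, we obtain $qX(c+2)=1$ and $qX(c+4)=-\varepsilon/r$. The second identity in \eqref{eq:rec}, with $s=c+1$, now gives $X(c+1)$.
\end{proof}

Since $X(0)=0$ and $X(c+1)>1$, each $x\in(0,1]$ has a unique \emph{label} $s(x)\in(0,c+1)$ with $X(s(x))=x$. The searches of $x$ after the sweep will carry the labels $s(x),s(x)+1,\dots$. Writing $|\cdot|$ for Lebesgue measure, define
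\[
H(s)=|\{x\in(0,1]:s(x)\le s\}|,\qquad F(s)=\sum_{k\ge0}H(s-k),\qquad D(s)=a+\frac qrX(s).
\]
The function $F$ is continuous, and $F(s)$ is the total duration of the searches with label at most $s$. The quantity $D(s)$ will be the budget of a point whose next search has label $s$. It is strictly increasing on $[0,m+1]$, with slope $qx_{j+1}$ on $(j-1,j)$. By Lemma~\ref{lem:values} and \eqref{eq:lambda},
\begin{equation}\label{eq:knots}
\begin{gathered}
D(c+1)-D(c)=qX(c+2)=1,\qquad D(m)-D(c)=q\lambda x_{m+1}=\gamma,\\
D(c+1)-D(s(1))=\varepsilon .
\end{gathered}
\end{equation}
It follows from \eqref{eq:order} that $m\le s(1)$. In particular, $H=X$ on $[0,m]$.

For $x\in(0,1]$, define
\[
k(x)=\lfloor c-s(x)\rfloor+1,\qquad \sigma(x)=s(x)+k(x),\qquad b(x)=D(\sigma(x))-D(c).
\]
Thus $k(x)\in\{0,\dots,m\}$ counts the labels of $x$ that are at most $c$, the next label is $\sigma(x)\in(c,c+1]$, and $b(x)\in(0,1]$. Each point has exactly one label in $(c,c+1]$, so
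\begin{equation}\label{eq:sigma}
|\{x:\sigma(x)\le s\}|=F(s)-F(c)\qquad\text{for }c\le s\le c+1 .
\end{equation}

\begin{lemma}\label{lem:budget}
For every $x\in(0,1]$,
\[
w=q(1-x)+\sum_{k=0}^{k(x)-1}qr^{k+1}\big(1+F(s(x)+k)\big)+r^{k(x)+1}\Big(1+F(c)+\frac rq+b(x)\Big).
\]
\end{lemma}

\begin{proof}
On $[0,m]$ we have $F(s)=a+X(s-1)/r$. Indeed, both sides equal $as$ on $[0,1]$, and for $1\le s\le m$ both increase by $X(s)$ between $s-1$ and $s$. By \eqref{eq:rec}, this identity is equivalent to
\begin{equation}\label{eq:budget}
D(s)=qF(s)+rD(s+1),\qquad 0\le s\le m .
\end{equation}
Taking $s=c$ and using \eqref{eq:knots} gives $D(c)=F(c)+r/q$. By Lemma~\ref{lem:values},
\[
w=1+ra=q(1-x)+r\big(1+D(s(x))\big).
\]
Apply \eqref{eq:budget} to the last term $k(x)$ times, and substitute $D(\sigma(x))=F(c)+r/q+b(x)$.
\end{proof}

\begin{lemma}\label{lem:nu}
Let $\nu$ be the distribution of $b(x)$ when $x$ is uniform on $(0,1]$. Then $\nu$ has mean $1/2$. It has a density that takes constant values $d_1,d_2,d_3$ on $(0,\gamma)$, $(\gamma,1-\varepsilon)$, $(1-\varepsilon,1)$ respectively, where $1\le d_2\le1/q$. The middle interval may be empty.
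\end{lemma}

\begin{proof}
By \eqref{eq:knots}, the three intervals correspond to $\sigma(x)$ lying in $(c,m)$, $(m,s(1))$ and $(s(1),c+1)$. On these, $F$ has slopes $x_m$, $x_{m+1}$ and $x_m$. By \eqref{eq:sigma}, the density is the ratio of the slopes of $F$ and $D$, so
\[
d_1=\frac{x_m}{qx_{m+1}},\qquad d_2=\frac{x_{m+1}}{qx_{m+2}},\qquad d_3=\frac{x_m}{qx_{m+2}} .
\]
The bounds on $d_2$ follow from \eqref{eq:ratio}. For the mean, we have
\[
\int(2b-1)\,d\nu(b)=(d_2-d_1)\gamma(1-\gamma)-(d_2-d_3)\varepsilon(1-\varepsilon).
\]
Since $\gamma=q\lambda x_{m+1}$ and $1-\gamma=D(c+1)-D(m)=q(1-\lambda)x_{m+2}$, the first term equals
\[
q\lambda(1-\lambda)(x_{m+1}^2-x_mx_{m+2})=q\lambda(1-\lambda)a^2\rho^{-2m}=\frac rq\,\varepsilon(1-\varepsilon),
\]
by \eqref{eq:S} and \eqref{eq:lambda}. By \eqref{eq:rec}, $d_2-d_3=r/q$, so the two terms cancel.
\end{proof}

\subsection{A Lower Bound for Pure Strategies}\label{sec:lower}

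The Hider can exploit a known order of first visits by favoring the boxes that come late in it.

\begin{proposition}\label{prop:lower}
Let $\mathbf p$ be the Hider strategy with $p_i$ proportional to $\int_{z_{i-1}}^{z_i}r^{-k(x)}\,dx$. Then $u(\mathbf p,\xi)\ge w$ for every search sequence $\xi$ whose first visits are in the order $n,n-1,\dots,1$.
\end{proposition}

Here $\xi$ is allowed to return to some boxes before it has visited all of them.

\begin{proof}
We may assume that $\xi$ searches every box infinitely often. Give $\Omega=(0,1]\times\{0,1,\dots\}$ the product of Lebesgue measure and counting measure. For a measurable function $\tau\ge0$ on $\Omega$, put
\[
J(\tau)=\int_0^1r^{-k(x)}\sum_{\ell\ge0}qr^\ell\,\tau(x,\ell)\,dx .
\]
We compare two such functions. The first describes $\xi$:
\[
\tau_\xi(x,\ell)=T_i^{\ell+1}(\xi)-(x-z_{i-1})\qquad\text{for }z_{i-1}<x\le z_i .
\]
The second describes a sweep followed by all the other searches in order of label:
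\[
\tau^*(x,0)=1-x,\qquad \tau^*(x,\ell)=1+F(s(x)+\ell-1)\quad\text{for }\ell\ge1 .
\]
Let $C=\int_0^1r^{-k(x)}dx$. Clearly $C\,u(\mathbf p,\xi)\ge J(\tau_\xi)$, so it is enough to show that $J(\tau_\xi)\ge J(\tau^*)=Cw$.

For integers $j\ge-m$, define
\[
E_j=\{(x,\ell):\ell-k(x)\le j\}=\{(x,\ell):s(x)+\ell-1\le c+j\},\qquad y_j=H(c+j+1).
\]
Since $r^{\ell-k(x)}=\sum_{j\ge\ell-k(x)}qr^j$, we have $J(\tau)=q^2\sum_{j\ge-m}r^j\int_{E_j}\tau$.

Different searches occupy disjoint intervals of time, so $\tau_\xi$ is injective and preserves measure. The order of first visits gives $T_i^1(\xi)\ge1-z_{i-1}$, and hence $\tau_\xi(x,\ell)\ge1-x$. Every $(x,\ell)\in E_j$ has $x\le y_j$. So $\tau_\xi(E_j)$ is a subset of $[1-y_j,\infty)$ of measure $y_j+F(c+j)$, and
\[
\int_{E_j}\tau_\xi\ \ge\ \int_{1-y_j}^{1+F(c+j)}t\,dt .
\]
The right-hand side equals $\int_{E_j}\tau^*$. Indeed, $\tau^*$ carries the part of $E_j$ with $\ell=0$ to Lebesgue measure on $[1-y_j,1]$. By the definition and continuity of $F$, it carries the rest of $E_j$ to Lebesgue measure on $[1,1+F(c+j)]$. Summing over $j$ gives $J(\tau_\xi)\ge J(\tau^*)$.

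It remains to evaluate $J(\tau^*)$. For $s\ge c$ we have $F(s+1)=F(s)+1$. Comparison with Lemma~\ref{lem:budget} therefore gives
\begin{equation}\label{eq:star}
\sum_{\ell\ge0}qr^\ell\tau^*(x,\ell)=w+r^{k(x)+1}\big(F(\sigma(x))-F(c)-b(x)\big).
\end{equation}
When $x$ is uniform, $F(\sigma(x))-F(c)$ is uniform on $[0,1]$ by \eqref{eq:sigma}, and $b(x)$ has mean $1/2$ by Lemma~\ref{lem:nu}. Multiplying \eqref{eq:star} by $r^{-k(x)}$ and integrating gives $J(\tau^*)=Cw$.
\end{proof}

\subsection{Construction of a Search Sequence}\label{sec:upper}

By \eqref{eq:star}, searching in order of label forever achieves $w$ on average, but not necessarily at every point. We correct this with one adjusting round. In the next lemma, $Y/q$ represents the position of a point in that round, and $Z/r$ represents its position in all later rounds. Existence theorems of this kind are known for monotone densities \citep{WW} and for two uniform variables of equal range \citep{MWW}. We give a direct construction, because a bound on the number of segments is what keeps our error of order $\tm$.

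\begin{lemma}\label{lem:coupling}
There is a random pair $(Y,Z)$ such that $Y$ is uniform on $[0,q]$, $Z$ is uniform on $[0,r]$, $Y+Z$ has distribution $\nu$, and the law of $(Y,Z)$ is a mixture of uniform distributions on at most five line segments.
\end{lemma}

\begin{proof}
Write $\alpha=1-\varepsilon$ and $O=(0,0)$. The uniform distribution on the diagonal from $O$ to $(q,r)$ has the required marginals and makes $Y+Z$ uniform on $[0,1]$. If $\gamma=\alpha$, then $\nu$ has a two-step density and mean $1/2$, so it is uniform and we are done.

Suppose $\gamma<\alpha$. The densities with mean $1/2$ that are constant on each of $(0,\gamma)$, $(\gamma,\alpha)$ and $(\alpha,1)$ have the form $1+\eta f$. Here $\eta$ is a real number and $f$ is a fixed function, equal to $1$ on the middle interval and negative on the other two. The density of $\nu$ has $0\le\eta\le1/q-1$. It suffices to find a law on at most four segments, with the required marginals, for which $Y+Z$ has density $1+\eta'f$ with $\eta'\ge\eta$. We can then mix this law with the diagonal.

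The marginals force the mean of $Y+Z$ to be $1/2$. So we need only check that its density is constant on the three intervals, and that it is either at least $1/q$ on $(\gamma,\alpha)$ or zero on $(\alpha,1)$. By \eqref{eq:order}, there are three cases. In the last two we give the masses of the segments up to normalization.

\emph{Case 1: $r\le\varepsilon\le\gamma$.} Take the path through $O$, $(\gamma-r,r)$, $(\alpha,0)$ and $(q,r)$. Give each segment a mass equal to its horizontal extent divided by $q$. Both marginals are uniform. On the three segments, $Y+Z$ ranges over $[0,\gamma]$, $[\gamma,\alpha]$ and $[\alpha,1]$. Its density on the middle interval is $(\alpha-\gamma+r)/(q(\alpha-\gamma))>1/q$.

\emph{Case 2: $\varepsilon<r\le\gamma$.} Let $P=(\gamma-r,r)$ and $Q=(q,r-\varepsilon)$. Give the segments $OP$, $PQ$, $OQ$ the masses
\[
\frac{\gamma-r}{1-\gamma},\qquad 1,\qquad\frac{r-\varepsilon}{\varepsilon}.
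\]
Then $Y$ is uniform on $[0,q]$ on each of $OP\cup PQ$ and $OQ$, and $Z$ is uniform on $[0,r]$ on each of $OQ\cup PQ$ and $OP$. On the three segments, $Y+Z$ ranges over $[0,\gamma]$, $[\gamma,\alpha]$ and $[0,\alpha]$.

\emph{Case 3: $\varepsilon\le\gamma<r$.} Let $P=(0,\gamma)$, $Q=(q-\varepsilon,r)$ and $R=(q,0)$. The function $\psi(v)=(q-v)(r-v)/v$ is positive and decreasing on $(0,r)$. Give the segments $PR$, $RQ$, $PQ$, $OQ$ the masses
\[
q-\gamma,\qquad r-\varepsilon,\qquad\psi(\gamma),\qquad\psi(\varepsilon)-\psi(\gamma).
\]
The variable $Y$ is uniform on $[0,q]$ on $PR$, and the other three segments together give it the constant density $(r-\varepsilon)/\varepsilon$. The variable $Z$ is uniform on $[0,r]$ on each of $RQ$ and $OQ$, and the other two segments together give it the constant density $(q-\gamma)/\gamma$. On $PR$ and $RQ$, the sum $Y+Z$ has density $1$ on $[\gamma,q]$ and $[q,\alpha]$ respectively. On $PQ$ and $OQ$, it ranges over $[\gamma,\alpha]$ and $[0,\alpha]$.
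\end{proof}

The next lemma transfers this construction to finitely many boxes.

\begin{lemma}\label{lem:round}
Suppose $b_1,\dots,b_n\in[0,1]$ and $\Delta\ge0$ satisfy $\sum_{i:\,b_i\le b}t_i\le\nu([0,b])+\Delta$ for all $b\in[0,1]$. Then there are points $(Y_i,Z_i)\in[0,q]\times[0,r]$ with $Y_i+Z_i\le b_i$ such that, for each $i$,
\[
\sum_{j:\,Y_j\le Y_i}t_j\le\frac{Y_i}q+\Delta+6\tm,\qquad
\sum_{j:\,Z_j\le Z_i}t_j\le\frac{Z_i}r+\Delta+6\tm .
\]
\end{lemma}

\begin{proof}
Add to the segments of Lemma~\ref{lem:coupling} a degenerate segment of mass $\Delta$ at the origin. Let $\mu_h$ be the mass of segment $h$. Parametrize this segment by an affine map $P_h$ on $[0,\mu_h]$, in the direction in which the sum of the coordinates is non-decreasing. Let $\mu_h(b)$ be the mass of the part of the segment on which this sum is at most $b$. Then $\sum_h\mu_h(b)=\nu([0,b])+\Delta$.

Keep a counter $v_h$ for each segment, initially zero, and take the boxes in non-decreasing order of $b_i$. The counters will always sum to the total search time of the boxes already taken. When box $i$ is reached, we therefore have
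\[
\sum_hv_h<\sum_{j:\,b_j\le b_i}t_j\le\sum_h\mu_h(b_i),
\]
so $v_h<\mu_h(b_i)$ for some $h$. Set $(Y_i,Z_i)=P_h(v_h)$, and then increase $v_h$ by $t_i$. This ensures that $Y_i+Z_i\le b_i$.

On any one segment, the boxes placed in a parameter interval of length $v$ have total search time at most $v+\tm$. The condition that the first coordinate is at most $Y_i$ defines a parameter interval on each segment, and these intervals have total length $Y_i/q+\Delta$. There are at most six segments, which gives the first bound. The second is proved in the same way.
\end{proof}

\begin{proposition}\label{prop:upper}
There is a search sequence $\xi$, beginning with $n,n-1,\dots,1$ and eventually repeating one permutation of $[n]$, such that $u(i,\xi)\le w+(q+6r)\tm$ for all $i$.
\end{proposition}

\begin{proof}
Put $s_i=s(z_i)$, $k_i=k(z_i)$ and $b_i=b(z_i)$. Box $i$ has the labels $s_i,s_i+1,\dots$. Let
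\[
L(s)=\sum_it_i\cdot\#\{k\ge0:s_i+k\le s\}.
\]
Since $H(s_i)=z_i$, the boxes with $s_i\le s$ have total search time at most $H(s)$. Hence $L(s)\le F(s)$ for all $s$. Put $\Delta=F(c)-L(c)\ge0$. Any $b\in[0,1]$ can be written as $D(s)-D(c)$ with $s\in[c,c+1]$, and then \eqref{eq:sigma} gives
\[
\sum_{i:\,b_i\le b}t_i=L(s)-L(c)\le F(s)-F(c)+\Delta=\nu([0,b])+\Delta .
\]
Let $(Y_i,Z_i)$ be the points given by Lemma~\ref{lem:round}. The sequence $\xi$ has four stages, in which ties are broken in any fixed way.
\begin{enumerate}
\item Search the boxes in the order $n,n-1,\dots,1$.
\item Search box $i$ once for each of its $k_i$ labels that are at most $c$, taking the labels of all the boxes in non-decreasing order.
\item Search each box once, in non-decreasing order of $Y_i$.
\item Cycle through the boxes forever, in non-decreasing order of $Z_i$.
\end{enumerate}

The first search of box $i$ ends at time $1-z_i+t_i$. A search with label $s$ in stage 2 ends by time $1+L(s)\le1+F(s)$, and stage 2 ends at time $1+F(c)-\Delta$. By Lemma~\ref{lem:round}, the search of box $i$ in stage 3 and its $\ell$th search in stage 4 end by the times
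\[
1+F(c)+\frac{Y_i}q+6\tm\qquad\text{and}\qquad1+F(c)+\ell+\frac{Z_i}r+6\tm .
\]
A Hider in box $i$ survives the first two stages with probability $r^{k_i+1}$. Given that he does, these searches find him with probabilities $q$ and $qr^\ell$. His conditional expected search time is therefore at most
\[
1+F(c)+\frac rq+Y_i+Z_i+6\tm\ \le\ 1+F(c)+\frac rq+b_i+6\tm .
\]
Comparing term by term with Lemma~\ref{lem:budget} at $x=z_i$, we obtain $u(i,\xi)\le w+qt_i+6r^{k_i+1}\tm$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The cases $q\le1/2$ and $q\ge3/4$ were proved in Section~\ref{sec:equal}. Let $1/2<q<3/4$. Given any order of first visits, relabel the boxes so that it is $n,n-1,\dots,1$. By Proposition~\ref{prop:lower}, a single Hider strategy obtains at least $w(q)T$ against every sequence with that order, and so also against every mixture of such sequences. This proves both lower bounds. The upper bound follows from Proposition~\ref{prop:upper}, because $q+6r=1+5r<7/2$.
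\end{proof}

When $\varphi=\pi/N$, no adjusting round is needed. In that case \eqref{eq:sum} gives $\gamma=1-\varepsilon$, so $\nu$ is uniform and $b(x)=F(\sigma(x))-F(c)$. By \eqref{eq:star}, continuing in order of label forever gives $u(i,\xi)\le w+qt_i$.

\begin{example}
Let $q=2/3$, so that $\varphi=\pi/6$, $w=19/18$ and $(x_1,x_2,x_3)=(1/6,1/2,1)$. Take unit search times, with $n$ divisible by $6$. After the sweep, the Searcher revisits the sixth of the boxes that she searched last, then the half that she searched last, and from then on all of them. The three groups of boxes are interleaved in the proportions $1:2:3$. For $n=6$ the sequence is
\[
6,5,4,3,2,1,\quad 1,\quad 2,1,3,\quad(4,2,5,1,3,6).
\]
For $n=600$, the value of the game is $600.5$, while $633\frac13\le W\le634$.

By comparison, consider a sequence made up of complete rounds, which is the form of every best response to a uniformly distributed Hider. The last box of its first round has expected search time at least $qn+\sum_{\ell\ge1}qr^\ell\ell n=(q+r/q)n$, which is $700$ for $n=600$.
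\end{example}

\section{The Case of Two Boxes}\label{sec:two}

When there are few boxes, the additive error in Theorem~\ref{thm:main} matters. Keeping track of budgets can still give exact answers, and it proves the conjecture in Section 5.2 of \cite{BLL}. We write $i^h$ for $h$ consecutive searches of box $i$.

\begin{theorem}\label{thm:two}
Let $n=2$, $t_1=t_2=1$ and $q=1-1/M$, where $M\ge3$ is an integer. Up to interchanging the boxes, the unique best pure strategy is $1,2,(2^{M-1},1^{M-1})$, and
\[
W=2+\frac1{M-1}+\frac{M-1}{M^M-M}.
\]
\end{theorem}

\begin{proof}
Here $r=1/M$. Put $h=M-1$, $\beta=h/(1-r^h)$ and $K=1+r^M\beta$. The claimed value is $1/q+K$. We have $\beta=h+r^h\beta$. Since $h\ge2$, we also have $\beta<h/(1-r)=M$, so $r\beta<1$.

We need only consider sequences $\xi$ that search both boxes infinitely often. A search made after $m_i$ searches of box $i$ contributes $r^{m_i}$ to $u(i,\xi)$. The searches of box $i$ itself contribute $1/q$ in total. At any point of the sequence, let $A_i$ be the amount contributed so far by searches of the other box, and call $(K-A_i)/r^{m_i}$ the \emph{allowance} of box $i$. A search multiplies the allowance of the box searched by $M$, and reduces the other allowance by $1$. Moreover, $\max_iu(i,\xi)\le1/q+K$ if and only if both allowances are always non-negative. In particular, such a sequence must search any box whose allowance is less than $1$.

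Suppose $\xi$ is such a sequence and, by symmetry, that it begins with box 1. The allowances change from $(K,K)$ to $(M+r^h\beta,\,r^M\beta)$. The second is less than $1$, so box 2 is searched next, giving $(\beta,\,r^h\beta)$. After $j<h$ further searches of box 2, its allowance is $r^{h-j}\beta<1$. So the next $h$ searches are all of box 2, and they lead to $(\beta-h,\beta)=(r^h\beta,\beta)$. In the same way, the following $h$ searches are all of box 1, and they lead back to $(\beta,r^h\beta)$. Hence $\xi=1,2,(2^h,1^h)$.

Conversely, along this sequence the allowances are non-negative and bounded. So $A_1$ and $A_2$ both converge to $K$, and $u(1,\xi)=u(2,\xi)=1/q+K$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For equal detection probabilities, we have determined the best guarantee of a deterministic Searcher to within the duration of a few searches, together with a sequence that achieves this accuracy. When no box accounts for much of the total search time, the relative cost of not randomizing is negligible up to $q=1/2$. It approaches $1/18$ at $q=2/3$ and $1/5$ at $q=3/4$, and at $q=1$ the expected search time nearly doubles. A Hider needs to know only the order of first visits to impose this cost.

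We have not found the exact best sequence for every finite instance. For unequal detection probabilities, Proposition~\ref{prop:high} covers the case in which all are at least $3/4$. In general, monotonicity in each $q_i$ gives
\[
w(\max_iq_i)\,T\le W\le w(\min_iq_i)\,T+\tfrac72\tm,
\]
but these bounds may be far apart. It would be interesting to know for which unequal detection probabilities a single search sequence still does almost as well as every mixed strategy with a fixed order of first visits.

\end{document}
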